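# Sharp Stability of the Weighted Graph Laplace Spectrum under Topological Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian-weighted graph Laplacian of a point cloud should be insensitive to defects of the sampled shape that are smaller than its bandwidth $\sqrt t$. Dey, Ranjan and Wang quantified this for $\delta$-close $k$-manifolds, which may differ in topology inside balls of radius $\delta$. They proved that each eigenvalue moves by $O(\delta^{4/5}/t^{k/2+7/5})$. Later work on bounded noise gives the rate $\delta/\sqrt t$ for the first eigenvalues. Both bounds deteriorate as the bandwidth shrinks.

We show that this deterioration does not occur for $\delta$-close manifolds of dimension $k\ge2$. Every eigenvalue $\lambda$ moves by $O(\delta\lambda^{3/2})$, uniformly in $t$ down to $t\asymp\delta^2$. In particular, each fixed eigenvalue moves by $O(\delta)$. The bound is attained at both ends of the spectrum. For arbitrary displacements of size $\delta$, we prove the same bound with an extra term $\lambda\delta^2/t$, and show that this term is necessary.

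## 1 Introduction

Many methods in shape analysis and manifold learning describe a data set by the spectrum of a graph Laplacian. The data rarely come from the intended manifold $\mathsf M$ itself. A scan may contain small handles, bridges or detached pieces, so that what is actually sampled is a nearby manifold $\mathsf N$ of different topology.

The Gaussian weights blur everything below the scale $\sqrt t$. One would like $t$ to be small, in order to resolve the geometry of $\mathsf M$, but the known stability estimates lose a power of $t$. This paper asks whether that loss is real. For topological noise, the sensitivity of an eigenvalue turns out to be controlled by its own size alone.

**Related work.** Spectral convergence of the Gaussian graph Laplacian on clean data goes back to Belkin and Niyogi [2]; see [5] for rates. Dey, Ranjan and Wang [6] introduced $\delta$-closeness. For $n=\Omega(\delta^{-4k})$ points and $t=\Omega(\delta^{2-\varepsilon})$, they bounded the change of every eigenvalue by $O(\delta^{4/5}/t^{k/2+7/5})$, with probability $1-e^{-\Omega(n^{1/4})}$. Their proof matches the two samples by Hall's theorem and then applies Weyl's inequality.

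Burago, Ivanov and Kurylev [4] studied Laplacians that average over balls of radius $h$ in a metric measure space. There a change of $\delta$ in the distances causes a relative change of $O(\delta/h)$ in the eigenvalues. Divol [7] extended their theory to continuous kernels and analyzed the sampling error. Building on [9], Ageev and Aizenbud [1] recently proved the bound $O(\delta/h)$ for each fixed eigenvalue under arbitrary displacements of size $\delta$. To our knowledge, $\delta/h$ is the best rate known for worst-case perturbations. In our setting $h=\sqrt t$.

**Contributions.** For $\delta$-close manifolds with $k\geq2$, we bound the change of the $i$-th eigenvalue by
$$O\big(\delta\min\{i^{3/k},\,t^{-3/2}\}\big).$$
This improves the bound of [6] at every index, and needs only $n\gtrsim\delta^{-k-2}\log(1/\delta)$ points and $t\gtrsim\delta^2$. For fixed $i$ it replaces the rate $\delta/h$ by the optimal rate $\delta$.

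For arbitrary bounded noise, we replace $\delta/h$ by the optimal rate $\delta+\delta^2/h^2$. We keep the Gaussian weights and uniform sampling of [6]. The results of [1, 4, 7] concern other kernels and more general measures, and those of [1] do not tie $n$ to $\delta$.

Since the term $\delta^2/h^2$ is necessary for bounded noise, a matching of the samples cannot by itself give our main theorem. The additional ingredient is topological. The manifold $\mathsf N$ must cover $\mathsf M$ under projection, and this leaves it very little area with which to fold or oscillate.

Several tools are borrowed. Area excess and slicing are classical in geometric measure theory [8]. Portegies [14] used conservation of volume to prove semicontinuity of manifold eigenvalues. Smoothing of graph functions follows [3], and our maximal functions are a variant of Peetre's [12]. Residuals in the dual energy norm appear in [7, 10], and Lemma 4.3 is a relative of the quadratic residual bounds of matrix analysis [11].

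## 2 Problem Formulation

**Weighted graph Laplace operator.** All manifolds called $\mathsf M$ or $\mathsf N$ are smooth compact $k$-dimensional submanifolds of $\mathbb R^d$ without boundary. We assume that $\mathsf M$ is connected and has volume one, and write $\mu$ for its volume measure. Put
$$K(y,y')=(4\pi t)^{-k/2}e^{-|y-y'|^2/4t}.$$
For a probability measure $\omega$ on $\mathbb R^d$, define
$$L_\omega u(y)=\frac1t\int K(y,y')\big(u(y)-u(y')\big)\,d\omega(y'),\qquad E_\omega(u,v)=\langle L_\omega u,v\rangle_\omega. \tag{2.1}$$
We abbreviate $E_\omega(u)=E_\omega(u,u)$. A norm without subscript is that of $L^2(\mu)$. The min-max values of an operator $L$ are denoted by $\lambda_1(L)\le\lambda_2(L)\le\cdots$. If $\omega_P$ is the empirical measure of a finite set $P$, then $\mathsf L_P^t=L_{\omega_P}$ is its weighted graph Laplacian.

**$\delta$-closeness.** Following [6], $\mathsf N$ is *$\delta$-close* to $\mathsf M$ if there are pairwise disjoint compact $k$-dimensional regions $\mathsf X_1,\dots,\mathsf X_m\subset\mathsf M$, and likewise $\mathsf Y_1,\dots,\mathsf Y_m\subset\mathsf N$, with unions $\mathcal X$ and $\mathcal Y$, such that:

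(C1) Some diffeomorphism $\Phi:\mathsf M\setminus\mathcal X\to\mathsf N\setminus\mathcal Y$ moves points by at most $\delta$ and has Jacobian in $[1-\delta,1+\delta]$.

(C2) Each $\mathsf X_j\cup\mathsf Y_j$ lies in a Euclidean ball of radius $\delta$, and $\mathrm{vol}(\mathsf Y_j)/\mathrm{vol}(\mathsf X_j)\in[1-\delta,1+\delta]$.

We write $\nu$ for the normalized volume measure of $\mathsf N$.

**High level framework.** The argument has two steps.

*Step 1.* We construct a positive measure $\sigma$ of mass $O(\delta)$ that controls both the projected density of $\mathsf N$ and the oscillation of its height above $\mathsf M$.

*Step 2.* We show that low eigenfunctions of $L_\mu$ cannot concentrate on $\sigma$, and turn this into an eigenvalue estimate.

**THEOREM 2.1.** *Let $k\ge2$. There is a constant $C$, depending only on $\mathsf M\subset\mathbb R^d$, with the following property. Let $\mathsf N$ be $\delta$-close to $\mathsf M$, let $C\delta^2\le t\le1$, and let $n\ge C\delta^{-k-2}\log(1/\delta)$. Let $P$ and $Q$ consist of $n$ independent uniform points of $\mathsf M$ and $\mathsf N$, respectively. With probability at least $1-e^{-n\delta^{k+2}/C}$, for all $i\in[1,n]$,*
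$$|\lambda_i(\mathsf L_P^t)-\lambda_i(\mathsf L_Q^t)|\le C\delta\,\lambda_i(\mathsf L_P^t)^{3/2},\qquad \lambda_i(\mathsf L_P^t)\le C\min\{i^{2/k},1/t\}.$$

**THEOREM 2.2.** *Let $k\ge1$, and let $\delta,t,n$ and $P=\{p_j\}$ be as above. With the same probability, every $Q=\{q_j\}$ with $|q_j-p_j|\le\delta$ satisfies, for all $i\in[1,n]$,*
$$|\lambda_i(\mathsf L_P^t)-\lambda_i(\mathsf L_Q^t)|\le C\delta\,\lambda_i(\mathsf L_P^t)^{3/2}+C\frac{\delta^2}{t}\lambda_i(\mathsf L_P^t).$$
*The same holds if $Q$ is sampled from a $\delta$-close manifold, including a curve, or from a law at $\infty$-Wasserstein distance at most $\delta$ from $\mu$.*

**THEOREM 2.3.** *Let $\mathsf M\subset\mathbb R^{2k}\subset\mathbb R^{2k+1}$ be a product of $k$ round circles of length one. There are $c,C>0$ such that, whenever $C\delta^2\le t\le c$, the following hold with probability tending to one as $n\to\infty$.*

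*(a) For a suitable $\delta$-close $\mathsf N$, $\ \lambda_2(\mathsf L_P^t)-\lambda_2(\mathsf L_Q^t)\ge c\delta$.*

*(b) For a suitable $\delta$-close $\mathsf N$, $\ \lambda_n(\mathsf L_Q^t)-\lambda_n(\mathsf L_P^t)\ge c\delta t^{-3/2}$.*

*(c) For suitable displacements of size $\delta$, $\ \lambda_2(\mathsf L_P^t)-\lambda_2(\mathsf L_Q^t)\ge c\delta^2/t$.*

Theorem 2.3 is proved in Appendix C.

**Conventions.** All constants, including those in $\lesssim$ and $\asymp$, depend only on $\mathsf M\subset\mathbb R^d$. Put $h=\sqrt t$. Unless stated otherwise, $C\delta\le h\le1/C$ with $C$ large.

Let $B(x,r)$ denote a geodesic ball of $\mathsf M$. Let $U=\{y:\mathrm{dist}(y,\mathsf M)<h\}$, let $\pi:U\to\mathsf M$ be the nearest point projection, and let $w(y)=y-\pi(y)$ be the *height*. Functions on $\mathsf M$, including $L_\mu f$ and the geodesic distance $d_{\mathsf M}$, are extended to $U$ by composition with $\pi$.

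The symbol $\kappa(y,y')$ stands for $h^{-k}\exp(-c\,d_{\mathsf M}(y,y')^2/t)$, where $c>0$ may decrease from one occurrence to the next. Thus $\kappa\, e^{Cd_{\mathsf M}/h}\lesssim\kappa$, and derivatives of $K$ of order $j$ are $O(h^{-j}\kappa)$ on $U\times U$.

A function $W\ge0$ on $\mathsf M$ is *slow* if $W(x)\le e^{2d_{\mathsf M}(x,x')/h}W(x')$ for all $x,x'$. Note that $\kappa(x,\cdot)$ has the slow majorant $Ch^{-k}e^{-d_{\mathsf M}(x,\cdot)/h}$, whose integral is $O(1)$. A probability measure $\omega$ on $U$ is *regular* if $\pi_\#\omega(B(x,h))\asymp h^k$ for all $x$. Summing over an $h$-net gives, for regular $\omega$ and slow $W$,
$$\int W\,d\omega\lesssim\int W\,d\mu,\qquad \int\kappa(y,y')W(y')\,d\omega(y')\lesssim W(y). \tag{2.2}$$

**Nearby measures.** We use a variant of the closeness notion of [4]. A probability measure $\omega$ is *near* $\mu$ if it has a coupling, concentrated on pairs at distance at most $5\delta$, with a probability measure $\rho\mu$ such that $|\rho-1|\le5\delta$. Such an $\omega$ is regular. Integrating $\varphi(\pi y)-\varphi(x)$ against the coupling gives, for Lipschitz $\varphi$ and slow $W$,
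$$|\varphi|+|\nabla\varphi|\le W\quad\Longrightarrow\quad\Big|\int\varphi\,d(\pi_\#\omega-\mu)\Big|\lesssim\delta\int W\,d\mu. \tag{2.3}$$

The measure $\nu$ is near $\mu$. Indeed, pair $y\notin\mathcal Y$ with $\Phi^{-1}(y)$, and pair $y\in\mathsf Y_j$ with a uniform point of $\mathsf X_j$. This coupling has distances at most $2\delta$ and $|\rho-1|\le3\delta$.

## 3 Step 1: Area Excess

In this section $k\ge2$. The key fact is the following lemma, whose proof is deferred to Section 3.3.

**LEMMA 3.1.** *The map $\pi:\mathsf N\to\mathsf M$ has degree one modulo two. Hence almost every point of $\mathsf M$ has an odd number of preimages.*

From it we derive the main result of this section.

**THEOREM 3.1.** *There is a positive measure $\sigma$ on $\mathsf M$ such that, for every slow $W$:*

*(i) $|\pi_\#\nu-\mu|+\delta\,\pi_\#\nu\lesssim\sigma$.*

*(ii) $\int\varphi\,d\sigma\lesssim\delta\int W d\mu$ whenever $|\varphi|+|\nabla\varphi|\le W$. In particular, $\int Wd\sigma\lesssim(\delta/h)\int Wd\mu$.*

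*(iii) $\displaystyle\iint\kappa(y,y')\frac{|w(y)-w(y')|^2}{t}\,W(y)\,d\nu(y)\,d\nu(y')\lesssim\int W\,d\sigma$.*

### 3.1 The excess measure

For $y\in\mathsf N$, let $\theta(y)$ be the largest principal angle between $T_y\mathsf N$ and $T_{\pi y}\mathsf M$. Let $J(y)$ be the absolute Jacobian of $\pi|_{\mathsf N}$. Since $|w|\le2\delta$ on $\mathsf N$, the differential $d\pi_y$ differs by $O(\delta)$ from the orthogonal projection onto $T_{\pi y}\mathsf M$. Hence $J\le\cos\theta+C\delta$, and $|dw|\le\sin\theta+C\delta$ on $T_y\mathsf N$. For a suitable constant $C_1$,
$$e:=1+C_1\delta-J\ \ge\ \delta+1-\cos\theta\ \gtrsim\ |dw|^2.$$

Let $\mathfrak n(x)$ count the preimages of $x$ in $\mathsf N$. The area formula says that $\pi_\#(J\,\mathrm{vol}_{\mathsf N})=\mathfrak n\mu$. We set
$$\sigma:=(1+C_1\delta)\,\pi_\#\mathrm{vol}_{\mathsf N}-\mu=\pi_\#(e\,\mathrm{vol}_{\mathsf N})+(\mathfrak n-1)\mu. \tag{3.1}$$
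By Lemma 3.1 the last term is nonnegative, so $\sigma\ge\delta\,\pi_\#\mathrm{vol}_{\mathsf N}$. Since $|\mathrm{vol}(\mathsf N)-1|\le\delta$, we also have $\sigma=\pi_\#\nu-\mu+O(\delta)\,\pi_\#\nu$. This proves (i). Together with (2.2) and (2.3) it proves (ii), whose last assertion uses $|\nabla W|\le2W/h$.

Let $\mathsf M_1$ be the set of regular values of $\pi|_{\mathsf N}$ with exactly one preimage. Put
$$\mathsf N_1=\{y\in\mathsf N:\pi y\in\mathsf M_1,\ \cos\theta(y)\ge1/2\},\qquad e'=e+\mathbf 1_{\mathsf N\setminus\mathsf N_1}.$$
Almost everywhere outside $\mathsf M_1$ we have $\mathfrak n\ge3$. There $\mu\le\sigma$, and so $\pi_\#\mathrm{vol}_{\mathsf N}\le\sigma+\mu\le2\sigma$. Where $\cos\theta<1/2$ we have $e\ge1/2$. Therefore
$$\pi_\#(e'\,\mathrm{vol}_{\mathsf N})\lesssim\sigma. \tag{3.2}$$

### 3.2 Oscillation of the height

**CLAIM 3.1.** *Let $\Omega=B(z,R)$ with $R\ge h$, and let $\mathsf N_\Omega=\mathsf N\cap\pi^{-1}\Omega$. Then*
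$$\iint_{\mathsf N_\Omega\times\mathsf N_\Omega}|w(y)-w(y')|^2\,d\nu\,d\nu\lesssim R^{k+2}\sigma(\Omega).$$

*Proof.* The left side is $O(\delta^2\nu(\mathsf N_\Omega))=O(\sigma(\Omega))$, so we may assume that $R$ is below a small constant. Pairs with a member outside $\mathsf N_1$ contribute $O(\delta^2R^k\sigma(\Omega))$, by (3.2) and the regularity of $\nu$. It remains to treat pairs in $\mathsf N_1$.

Identify $\Omega$ with a Euclidean ball by normal coordinates, and let $\chi:\mathsf N_\Omega\to\Omega$ be $\pi$ in these coordinates. On $\mathsf N_1$, the map $\chi$ is injective and $|d\chi(v)|\gtrsim|v|$ for tangent vectors $v$.

Fix a direction $\xi$. By Sard's theorem, $\chi$ is transverse to almost every line $\ell$ parallel to $\xi$. Take distinct $x,x'\in\ell\cap\Omega\cap\mathsf M_1$, with preimages $y,y'$. Then $\chi^{-1}([x,x'])$ is a compact one-manifold whose boundary is exactly $\{y,y'\}$. It therefore contains an arc $\beta$ from $y$ to $y'$.

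The set $\beta\cap\mathsf N_1$ has length $O(R)$. Since also $|w(y)-w(y')|\le4\delta\le R$, we have
$$|w(y)-w(y')|\le\int_{\beta\cap\mathsf N_1}|dw|+\min\{R,\ C\,\mathrm{length}(\beta\setminus\mathsf N_1)\}.$$
Squaring and using the Cauchy–Schwarz inequality gives
$$|w(y)-w(y')|^2\lesssim R\,I(\ell),\qquad I(\ell):=\int_{\chi^{-1}(\ell)}e'\,d\mathcal H^1.$$

By the coarea formula and (3.2), the integral of $I(\ell)$ over the lines parallel to $\xi$ is $O(\sigma(\Omega))$. Hence $\int_\Omega I(x+\mathbb R\xi)\,dx\lesssim R\sigma(\Omega)$. Moreover, $\chi_\#(\nu|_{\mathsf N_1})$ has bounded density. In polar coordinates $x'=x+s\xi$, the remaining pairs thus contribute at most a constant times
$$\int_{S^{k-1}}\int_\Omega\int_0^{2R}R\,I(x+\mathbb R\xi)\,s^{k-1}\,ds\,dx\,d\xi\lesssim R^{k+2}\sigma(\Omega).\qquad∎$$

*Proof of Theorem 3.1(iii).* Consider a pair with $(j-1)h\le d_{\mathsf M}(y,y')<jh$. It lies over $B(z,2jh)$ for every $z\in B(\pi y,h)$, and $W(y)\lesssim W(z)$ for these $z$. Average over $z$ and apply Claim 3.1. The integral in (iii) is then at most a constant times
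$$\sum_{j\ge1}e^{-c(j-1)^2}j^{k+2}h^{-k}\int W(z)\,\sigma(B(z,2jh))\,d\mu(z)\lesssim\sum_{j\ge1}e^{-c(j-1)^2+4j}j^{2k+2}\int W\,d\sigma.$$
The series converges. ∎

### 3.3 Proof of Lemma 3.1

The map $\Phi$ need not extend to $\partial\mathcal X$, so we first enlarge the exceptional regions slightly. Choose a compact smooth domain $A\subset\mathsf M\setminus\mathcal X$ so large that $\mathsf M\setminus\mathrm{int}A$ and $\mathsf N\setminus\Phi(\mathrm{int}A)$ lie in very small neighborhoods of $\mathcal X$ and $\mathcal Y$. This is possible because $\Phi^{-1}$ maps compact sets to compact sets.

The regions are compact and disjoint. So every component $X$ of $\mathsf M\setminus\mathrm{int}A$, and every component $Y$ of $\mathsf N\setminus\Phi(\mathrm{int}A)$, has diameter $O(\delta)$. Each component $\Gamma$ of $\partial A$ is a boundary component of exactly one $X$, and $\Phi\Gamma$ is a boundary component of exactly one $Y$.

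Triangulate $\mathsf M$ and $\mathsf N$ compatibly with $\Phi|_A$, and regard these pieces as singular chains modulo two. Let $\Pi$ be the prism operator of the homotopy $(x,s)\mapsto\pi((1-s)x+s\Phi(x))$ on $A$. Then
$$\partial\Pi A=A+\pi\Phi A+\sum_\Gamma\Pi\Gamma,\qquad\partial\Pi\Gamma=\Gamma+\pi\Phi\Gamma.$$
Each $\Gamma$ is a $(k-1)$-cycle in a geodesic ball of radius $O(\delta)$. Since $k-1\ge1$, it bounds a chain $F_\Gamma$ in that ball. Now
$$\pi[\mathsf N]+[\mathsf M]=\partial\Pi A+\sum_X\Big(X+\sum_{\Gamma\subset X}F_\Gamma\Big)+\sum_Y\Big(\pi Y+\sum_{\Phi\Gamma\subset Y}(\Pi\Gamma+F_\Gamma)\Big),$$
because each $F_\Gamma$ and each $\Pi\Gamma$ occurs twice on the right.

Every parenthesis is a $k$-cycle in a geodesic ball of radius $O(\delta)$, and hence a boundary. Thus $\pi_*[\mathsf N]=[\mathsf M]$ in $H_k(\mathsf M;\mathbb Z_2)$. Every regular value therefore has an odd number of preimages, and Sard's theorem completes the proof. ∎

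## 4 Step 2: Comparing the Spectra

### 4.1 Low frequency functions

For a function or tensor field $F$ on $\mathsf M$, put $F^*(x)=\sup_{x'}e^{-d_{\mathsf M}(x,x')/h}|F(x')|$. Sums of products of two such functions are slow. Integration along geodesics gives
$$|f(x)-f(x')|\le he^{d_{\mathsf M}(x,x')/h}(\nabla f)^*(x),\qquad F^*\le|F|+h(\nabla F)^*. \tag{4.1}$$
For smooth $f$, define
$$H_f=\sum_{j=2}^dh^{j-2}(\nabla^jf)^*,\qquad G_f=(\nabla f)^*+hH_f.$$
On $U\times U$, write
$$F_f=h^{-1}K\cdot(f(y)-f(y')),\qquad F_{f,g}=t^{-1}K\cdot(f(y)-f(y'))(g(y)-g(y')).$$
Then $hL_\omega f=\int F_f\,d\omega(y')$ and $E_\omega(f,g)=\frac12\iint F_{f,g}\,d\omega\,d\omega$. By (4.1) and the product rule, for $j,l\le d$,
$$h^{j+l}|\nabla_y^j\nabla_{y'}^lF_f|\lesssim\kappa\,G_f,\qquad h^{j+l}|\nabla_y^j\nabla_{y'}^lF_{f,g}|\lesssim\kappa\,G_fG_g. \tag{4.2}$$
Here $G_f$ and $G_g$ may be evaluated at either point. In particular, $E_\mu(g)\lesssim\|G_g\|^2$.

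The next two lemmas are proved in Appendix A.

**LEMMA 4.1.** *Let $\omega$ be regular. For $v\in L^2(\omega)$ and $x\in\mathsf M$, put $S_\omega v(x)=\int K(x,\cdot)v\,d\omega\big/\int K(x,\cdot)\,d\omega$. Then $g=S_\omega v$ satisfies*
$$\|g^*\|\lesssim\|v\|_\omega,\qquad\|G_g\|\lesssim E_\omega(v)^{1/2},\qquad\|v-g\|_\omega\lesssim hE_\omega(v)^{1/2}.$$
*Moreover, $\lambda_2(L_\omega)\gtrsim1$.*

**LEMMA 4.2.** *(a) There is $c_0\in(0,1)$ with the following property. For $1\le\Lambda\le c_0/t$, the spectral subspace $V_\Lambda$ of $L_\mu$ for $[0,\Lambda]$ is finite-dimensional and consists of smooth functions. Every unit vector $f\in V_\Lambda$ satisfies*
$$\|f^*\|\lesssim1,\qquad\|G_f\|\lesssim\Lambda^{1/2},\qquad\|H_f\|\lesssim\Lambda.$$
*(b) For smooth $f$, the function $\Psi=\int F_{f,f}(\cdot,x')\,d\mu(x')$ on $\mathsf M$ satisfies $|\Psi|+|\nabla\Psi|\lesssim G_f(G_f+H_f)$.*

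*(c) $\lambda_i(L_\mu)\lesssim i^{2/k}$.*

### 4.2 A second order comparison

Fix $1\le\Lambda\le c_0/t$ and put $W_f=G_f+\Lambda^{1/2}f^*$. Thus $\|W_f\|\lesssim\Lambda^{1/2}$ for unit vectors $f\in V_\Lambda$. Let
$$\mathrm{Err}(f,g)=|E_\omega(f,g)-E_\mu(f,g)|+\Lambda\,|\langle f,g\rangle_\omega-\langle f,g\rangle_\mu|.$$
Call a regular measure $\omega$ *$\varepsilon$-consistent* at level $\Lambda$ if, for all unit $f\in V_\Lambda$ and all smooth $g$:

(A1) $\mathrm{Err}(f,f)\lesssim\varepsilon\Lambda$;

(A2) $\mathrm{Err}(f,g)\lesssim(\varepsilon\Lambda)^{1/2}\|W_g\|$;

(A3) $t\,\|L_\omega f-L_\mu f\|_\omega^2\lesssim\varepsilon\Lambda$.

Conditions (A2) and (A3) ask only for relative accuracy $\sqrt\varepsilon$. This nevertheless gives eigenvalues to accuracy $\varepsilon$.

**LEMMA 4.3.** *There is $c_1\in(0,1)$ such that, if $\omega$ is $\varepsilon$-consistent at level $\Lambda$ and $\varepsilon$ is below a small constant, then for all $i\le\dim L^2(\omega)$,*
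$$\big|\min\{\lambda_i(L_\omega),c_1\Lambda\}-\min\{\lambda_i(L_\mu),c_1\Lambda\}\big|\lesssim\varepsilon\Lambda.$$

*Proof.* By (A1), $\|f\|_\omega^2=(1+O(\varepsilon))\|f\|^2$ on $V_\Lambda$, so $V_\Lambda$ embeds in $L^2(\omega)$. If $\lambda_i(L_\mu)\le\Lambda$, testing with the first $i$ eigenfunctions gives $\lambda_i(L_\omega)\le\lambda_i(L_\mu)+C\varepsilon\Lambda$. It remains to prove the lower bound.

For $v\in L^2(\omega)$, put $g=S_\omega v$ and $[v]=E_\omega(v)^{1/2}+\Lambda^{1/2}\|v\|_\omega$. Lemma 4.1 gives $\|W_g\|\lesssim[v]$. For $f\in V_\Lambda$,
$$\begin{aligned}\langle L_\omega f-L_\mu f,v\rangle_\omega={}&\langle L_\omega f-L_\mu f,v-g\rangle_\omega+\big(E_\omega(f,g)-E_\mu(f,g)\big)\\&+\big(\langle L_\mu f,g\rangle_\mu-\langle L_\mu f,g\rangle_\omega\big).\end{aligned}$$
Bound the first term by (A3) and Lemma 4.1. Bound the other two by (A2), applied to $f$ and to $L_\mu f/\Lambda\in V_\Lambda$. This yields
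$$|\langle L_\omega f-L_\mu f,v\rangle_\omega|\lesssim(\varepsilon\Lambda)^{1/2}\|f\|\,[v]. \tag{4.3}$$

Now suppose that $v\perp V_\Lambda$ in $L^2(\omega)$. Let $g_0$ be the $L^2(\mu)$-projection of $g$ onto $V_\Lambda$. By (A2),
$$\|g_0\|^2=\langle g_0,g\rangle_\mu=\langle g_0,g-v\rangle_\omega+O\big((\varepsilon/\Lambda)^{1/2}\|g_0\|\,[v]\big).$$
Hence $\|g_0\|\lesssim hE_\omega(v)^{1/2}+(\varepsilon/\Lambda)^{1/2}[v]$. We also have $\|g-g_0\|^2\le E_\mu(g)/\Lambda\lesssim E_\omega(v)/\Lambda$. Using Lemma 4.1, (2.2), (4.1) and $h\le\Lambda^{-1/2}$, we get
$$\|v\|_\omega\lesssim hE_\omega(v)^{1/2}+\|g\|\lesssim\big(E_\omega(v)/\Lambda\big)^{1/2}+\varepsilon^{1/2}\|v\|_\omega.$$
For small $\varepsilon$, this gives $E_\omega(v)\ge2c_1\Lambda\|v\|_\omega^2$ with a constant $c_1\in(0,1)$. In particular, $[v]\lesssim E_\omega(v)^{1/2}$.

Decompose an arbitrary $u\in L^2(\omega)$ as $u=f+v$, with $f\in V_\Lambda$ and $v\perp V_\Lambda$. Since $L_\mu f\in V_\Lambda$, the left side of (4.3) equals $|E_\omega(f,v)|$. By (A1) and Young's inequality,
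$$E_\omega(u)\ge E_\mu(f)-C\varepsilon\Lambda\|f\|^2+\tfrac12E_\omega(v).$$
Imposing at most $i-1$ linear conditions on $u$ ensures that $E_\mu(f)\ge\lambda_i(L_\mu)\|f\|^2$. Then
$$E_\omega(u)\ge\big(\min\{\lambda_i(L_\mu),c_1\Lambda\}-C\varepsilon\Lambda\big)\|u\|_\omega^2,$$
and the min-max principle finishes the proof. ∎

### 4.3 Consistency of the samples

The two facts below are proved in Appendix B. The second is a deterministic form of the matching theorem of [6].

**LEMMA 4.4.** *Let $\nu'$ be $\nu$, or a law at $\infty$-Wasserstein distance at most $\delta$ from $\mu$. Let $\omega$ be the empirical measure of $n$ independent points from $\nu'$. Outside an event of probability $C\delta^{-k}e^{-cn\delta^{k+2}}$, the following hold.*

*(a) $\omega$ is near $\mu$. If $\nu'=\mu$, it remains so after any displacement of the points by at most $\delta$.*

*(b) $|\int\varphi\,d(\omega-\nu')|\lesssim\delta\int Wd\mu$ for all smooth $\varphi$ on $U$ and slow $W$ with $h^j|\nabla^j\varphi|\le W$ for $0\le j\le d$.*

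**LEMMA 4.5.** *If $|P|=|Q|$ and both $\omega_P$ and $\omega_Q$ are near $\mu$, then some bijection $P\to Q$ moves each point by $O(\delta)$.*

We can now verify consistency.

**LEMMA 4.6.** *The following hold at every level $1\le\Lambda\le c_0/t$.*

1. *Every $\omega$ near $\mu$ is $(\delta\Lambda^{1/2}+\delta^2/t)$-consistent.*
2. *If $k\ge2$, then $\nu$ is $\delta\Lambda^{1/2}$-consistent.*
3. *If $k\ge2$, then on the event of Lemma 4.4, the empirical measure of a sample from $\nu$ is $\delta\Lambda^{1/2}$-consistent.*

*Proof.* Let $\omega$ be near $\mu$, and put $\bar\omega=\pi_\#\omega$ and $\tau=\bar\omega-\mu$. Let $y,y'\in\mathrm{supp}\,\omega$ have projections $x,x'$ and heights $w,w'$. The heights are normal to $\mathsf M$, so $|(x-x')\cdot(w-w')|\lesssim\delta|x-x'|^2$. Expanding $|y-y'|^2$, we obtain
$$|K(y,y')-K(x,x')|\lesssim\kappa(y,y')\big(\delta+|w-w'|^2/t\big).$$
Let $a(y)$ be the integral of the right side with respect to $d\omega(y')$. Then $a\lesssim\delta+\delta^2/t\lesssim\delta/h$. By (4.1),
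$$E_\omega(f,g)-E_\mu(f,g)=\tfrac12\iint F_{f,g}\,d\tau\,d(\bar\omega+\mu)+O\Big(\int aG_fG_g\,d\omega\Big), \tag{4.4}$$
$$h(L_\omega f-L_\mu f)(y)=\int F_f(x,\cdot)\,d\tau+O\big(a(y)G_f(y)\big). \tag{4.5}$$
Also, $\langle f,g\rangle_\omega-\langle f,g\rangle_\mu=\int fg\,d\tau$. Below, $f$ is a unit vector of $V_\Lambda$.

*Case 1: a measure near $\mu$.* By (2.3) and (4.2),
$$\Big|\int F_{f,g}(x,\cdot)\,d\tau\Big|\lesssim\frac\delta h(G_fG_g)(x),\qquad\Big|\int F_f(x,\cdot)\,d\tau\Big|\lesssim\frac\delta hG_f(x),$$
$$\Lambda\Big|\int fg\,d\tau\Big|\lesssim\delta\Lambda^{1/2}\|W_f\|\,\|W_g\|.$$
Together with $a\lesssim\delta/h$ and $\Lambda^{1/2}\le1/h$, these give (A2) and (A3) with $\varepsilon=\delta^2/t$.

For (A1), write the main term of (4.4) as
$$\int\Psi\,d\tau+\tfrac12\iint F_{f,f}\,d\tau\,d\tau.$$
The first integral is $O(\delta\Lambda^{3/2})$, by (2.3) and Lemma 4.2. In the second, the inner integral $\psi$ satisfies $|\psi|+h|\nabla\psi|\lesssim(\delta/h)G_f^2$, by (2.3) and (4.2). Applying (2.3) again bounds the double integral by $O(\Lambda\delta^2/t)$. The remaining terms of $\mathrm{Err}(f,f)$ are $O((\delta+\delta^2/t)\Lambda)$ and $O(\delta\Lambda^{3/2})$.

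*Case 2: $\omega=\nu$.* Theorem 3.1 gives $|\tau|\lesssim\sigma$, and $\int aW\,d\nu\lesssim\int Wd\sigma$ for slow $W$. Therefore
$$\mathrm{Err}(f,g)\lesssim\int W_fW_g\,d\sigma. \tag{4.6}$$
Put $a'(x)=\int\kappa(x,\cdot)\,d\sigma$, which is $O(1)$ by Theorem 3.1(ii). By (4.5) and (2.2),
$$t\|L_\nu f-L_\mu f\|_\nu^2\lesssim\int(a+a')^2G_f^2\,d\nu\lesssim\int(a+a')G_f^2\,d\nu\lesssim\int W_f^2\,d\sigma. \tag{4.7}$$

By (4.1), $W_f^2\lesssim\varphi+tH_f^2$, where $\varphi=|\nabla f|^2+\Lambda f^2$. Moreover, $|\varphi|+|\nabla\varphi|\lesssim W_f(H_f+\Lambda^{1/2}W_f)$. Theorem 3.1(ii) and Lemma 4.2(a) now yield
$$\int W_f^2\,d\sigma\lesssim\delta\Lambda^{3/2}+t\,\frac\delta h\,\Lambda^2\lesssim\delta\Lambda^{3/2}.$$
Inserting this in (4.6) and (4.7) proves (A1) and (A3). Condition (A2) follows from (4.6) by the Cauchy–Schwarz inequality, since $\int W_g^2\,d\sigma\lesssim\|W_g\|^2$.

*Case 3: a sample from $\nu$.* Its empirical measure $\omega$ is regular by Lemma 4.4(a). Apply Lemma 4.4(b) to $F_{f,g}$, one variable at a time, using (4.2). Apply it also to $fg$, which satisfies $h^j|\nabla^j(fg)|\lesssim W_fW_g/\Lambda$. This shows that replacing $\nu$ by $\omega$ changes $\mathrm{Err}(f,g)$ by $O(\delta\|W_f\|\|W_g\|)$. So (A1) and (A2) persist.

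Likewise, $h|L_\omega f-L_\nu f|\lesssim\delta G_f$ on the sample. Finally, the function
$$r(y)=\int F_f(y,\cdot)\,d\nu-\int F_f(\pi y,\cdot)\,d\mu$$
equals $h(L_\nu f-L_\mu f)$ on $\mathsf N$, and satisfies $h^j|\nabla^jr|\lesssim G_f$ on $U$. Lemma 4.4(b) applied to $r^2$ gives $\|r\|_\omega^2\le\|r\|_\nu^2+C\delta\Lambda$. This proves (A3). ∎

### 4.4 Proof of Theorems 2.1 and 2.2

We work on the events of Lemma 4.4. The assumption on $n$ makes their total failure probability at most $e^{-n\delta^{k+2}/C}$. By continuity, we may assume that the points of $Q$ are distinct.

Both $\omega_P$ and $\omega_Q$ are near $\mu$. Order $Q$ according to Lemma 4.5. The mean value theorem gives $|K(p_j,p_l)-K(q_j,q_l)|\lesssim(\delta/h)\kappa(p_j,p_l)$. The norm of a symmetric matrix is at most its largest absolute row sum, so (2.2) gives
$$\|\mathsf L_P^t-\mathsf L_Q^t\|_{\mathrm{op}}\lesssim\delta t^{-3/2},\qquad\|\mathsf L_P^t\|_{\mathrm{op}}\lesssim1/t. \tag{4.8}$$

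By Lemma 4.6, both measures are $\varepsilon$-consistent at every level $1\le\Lambda\le c_0/t$. In Theorem 2.1 we have $\varepsilon=\delta\Lambda^{1/2}$; for $P$ we use that $\mathsf M$ is $\delta$-close to itself. In Theorem 2.2 we have $\varepsilon=\delta\Lambda^{1/2}+\delta^2/t$. In both cases $\varepsilon\le2\delta/h$ is small.

The first eigenvalues vanish, so let $i\ge2$. Put $\lambda=\lambda_i(\mathsf L_P^t)$ and $\lambda'=\lambda_i(\mathsf L_Q^t)$. Set $\Lambda=\max\{1,2\lambda/c_1\}$. By Lemma 4.1, $\lambda\gtrsim1$, and hence $\Lambda\asymp\lambda$.

*Case 1: $\Lambda>c_0/t$.* Weyl's inequality and (4.8) give $|\lambda-\lambda'|\lesssim\delta t^{-3/2}\lesssim\delta\lambda^{3/2}$.

*Case 2: $\Lambda\le c_0/t$.* Applying Lemma 4.3 to both samples gives $|\lambda-\min\{\lambda',c_1\Lambda\}|\lesssim\varepsilon\Lambda$. Since $\lambda\le c_1\Lambda/2$ and $\varepsilon$ is small, the minimum equals $\lambda'$. Thus $|\lambda-\lambda'|\lesssim\varepsilon\lambda$, as required.

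To bound $\lambda$ itself, note that $\lambda\lesssim1/t$ by (4.8). Hence the level $\min\{\Lambda,c_0/t\}$ is comparable to $\lambda$. Lemma 4.3 at this level gives $\lambda\lesssim\lambda_i(L_\mu)\lesssim i^{2/k}$.

It remains to consider $c\le t\le1$, which our conventions excluded. There all weights are comparable to $1/n$, so $\lambda\asymp1$. Lemmas 4.4(a) and 4.5 do not involve $t$, and they give $\|\mathsf L_P^t-\mathsf L_Q^t\|_{\mathrm{op}}\lesssim\delta$. Weyl's inequality completes the proof. ∎

## 5 Discussions

**Optimality of the bound.** In Theorem 2.3(b) we have $\lambda_n(\mathsf L_P^t)\asymp1/t$, and $t$ is free. So $\delta\lambda^{3/2}$ is the best possible bound in terms of $\delta$ and $\lambda$ alone. We do not claim that it is attained at every intermediate index for a given $t$.

**Range of the bandwidth.** The condition $t\gtrsim\delta^2$ is necessary up to a logarithm. Adding a sufficiently tiny sphere at distance $\delta/2$ from $\mathsf M$ produces a $\delta$-close manifold. For large $n$, the indicator of that sphere shows that $\lambda_2(\mathsf L_Q^t)\lesssim t^{-k/2-1}e^{-c\delta^2/t}$, while $\lambda_2(\mathsf L_P^t)\gtrsim1$. At the other extreme, for $t>1$, Lemma 4.5 and the mean value theorem give the bound $O(\delta t^{-(k+3)/2})$.

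**Dependency on $\mathsf M$ and on its dimension.** Our constants do not depend on $\mathsf N$ or on the number of exceptional regions. They do depend on the embedding of $\mathsf M$, whereas those of [6] are intrinsic. Lemma 3.1 fails for $k=1$, since a circle is $\delta$-close to a union of tiny circles. For curves we prove only Theorem 2.2.

**Unequal samples and eigenvectors.** The proof also addresses two questions raised in [6]. First, Lemma 4.3 treats each sample separately. So for eigenvalues below $c/t$, Theorem 2.1 holds when $|P|\ne|Q|$, with $n=\min\{|P|,|Q|\}$.

Second, in the setting of Theorem 2.1 with $t$ small, let $f$ be a unit eigenfunction of $L_\mu$ with eigenvalue $0<\lambda\le c_0/t$. For $0<s\le1$, let $v$ be the component of $f|_Q$ along the eigenvalues of $\mathsf L_Q^t$ outside $[(1-s)\lambda,(1+s)\lambda]$. Testing (4.3) with $\mathrm{sign}(\mathsf L_Q^t-\lambda)v$ at level $\Lambda=\max\{1,\lambda\}$ gives $s[v]^2\lesssim(\varepsilon\Lambda)^{1/2}[v]$. Hence $\|v\|_{\omega_Q}\lesssim\delta^{1/2}\lambda^{1/4}/s$, again uniformly in $t$.

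**Future directions.** The exact sensitivity of the middle of the spectrum remains open, as does the smallest admissible sample size. Our regularity estimates use the smoothness of the Gaussian, and we do not know whether Theorem 2.1 holds for discontinuous kernels.

## References

[1] D. Ageev and Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573, 2026.

[2] M. Belkin and P. Niyogi. Convergence of Laplacian eigenmaps. In *NIPS*, 2006.

[3] D. Burago, S. Ivanov, and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*, 4:675–714, 2014.

[4] D. Burago, S. Ivanov, and Y. Kurylev. Spectral stability of metric-measure Laplacians. *Israel J. Math.*, 232, 2019. arXiv:1506.06781.

[5] X. Cheng and N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. arXiv:2101.09875, 2021.

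[6] T. K. Dey, P. Ranjan, and Y. Wang. Weighted graph Laplace operator under topological noise. In *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 2013.

[7] V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

[8] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[9] N. García Trillos, D. Sanz-Alonso, and R. Yang. Local regularization of noisy point clouds: improved global geometric estimates and data analysis. arXiv:1904.03335, 2019.

[10] N. García Trillos, C. Li, and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.

[11] R. Mathias. Quadratic residual bounds for the Hermitian eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 19:541–550, 1998.

[12] J. Peetre. On spaces of Triebel–Lizorkin type. *Ark. Mat.*, 13:123–130, 1975.

[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706, 1994.

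[14] J. W. Portegies. Semicontinuity of eigenvalues under flat convergence in Euclidean space. arXiv:1209.4373, 2012.

## A Proofs of Lemmas 4.1 and 4.2

We begin by showing that widening the kernel changes the energy by at most a constant factor.

**CLAIM A.1.** *For regular $\omega$, $\ \iint\kappa(y,y')(v(y)-v(y'))^2\,d\omega\,d\omega\lesssim tE_\omega(v)$.*

*Proof.* Take a maximal $h$-separated subset of $\mathsf M$. For each of its points $z$, let $v_z$ be the $\omega$-mean of $v$ on $B_z=\pi^{-1}B(z,h)$. These sets cover $U$ with bounded overlap. Call $z,z'$ adjacent if $d_{\mathsf M}(z,z')\le3h$. For adjacent points, $K\gtrsim h^{-k}$ on $B_z\times B_{z'}$. Jensen's inequality therefore gives
$$\sum_z\int_{B_z}(v-v_z)^2d\omega+h^k\sum_{z,z'\text{ adjacent}}(v_z-v_{z'})^2\lesssim tE_\omega(v).$$
Two net points at distance at most $jh$ are joined by a chain of $O(j)$ adjacent points that follows a geodesic. Each link is used by $O(j^{2k})$ such pairs. Apply the Cauchy–Schwarz inequality along the chains, and sum over $j$ using $\sum_jj^{2k+1}e^{-cj^2}<\infty$. ∎

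Put $o_v(y)=\int\kappa(y,y')|v(y)-v(y')|\,d\omega(y')$. Claim A.1 gives $\|o_v\|_\omega\lesssim hE_\omega(v)^{1/2}$. We will also use the implication
$$|F(x)|\lesssim\int\kappa(x,\cdot)|u|\,d\omega\ \text{ for all }x\quad\Longrightarrow\quad\|F^*\|\lesssim\|u\|_\omega. \tag{A.1}$$
Indeed, $F^*(x)\lesssim\int h^{-k}e^{-d_{\mathsf M}(x,\cdot)/h}|u|\,d\omega$, and Schur's test applies.

**Proof of Lemma 4.1.** The kernel $s(x,y)$ of $S_\omega$ satisfies $\int s(x,\cdot)\,d\omega=1$ and $h^j|\nabla_x^js|\lesssim\kappa$. So (A.1) gives the first bound. The inequality $|v-g|\lesssim o_v$ gives the third. For $j\ge1$,
$$\nabla^jg(x)=\iint\nabla_x^js(x,y)\,s(x,y')\,(v(y)-v(y'))\,d\omega\,d\omega.$$
Since $\kappa(x,y)\kappa(x,y')\lesssim\kappa(x,y)\kappa(y,y')$, we get $h^j|\nabla^jg(x)|\lesssim\int\kappa(x,\cdot)\,o_v\,d\omega$. Now (A.1) gives the second bound.

Finally, let $\bar g=\int g\,d\mu$. By (2.2), (4.1) and the Poincaré inequality on $\mathsf M$,
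$$\|v-\bar g\|_\omega\lesssim\|v-g\|_\omega+\|g-\bar g\|+h\|G_g\|\lesssim E_\omega(v)^{1/2}.$$
Hence $\lambda_2(L_\omega)\gtrsim1$. ∎

**Proof of Lemma 4.2.** We drop the subscript $\mu$. Let $D(x)=\int K(x,\cdot)\,d\mu$, so that $D\asymp1$ and $h^j|\nabla^j(1/D)|\lesssim1$.

(a) The operator $tL$ is multiplication by $D$ minus a compact operator with smooth kernel. For small $c_0$, the space $V_\Lambda$ is therefore finite-dimensional. Its eigenfunctions are smooth, because $f=(D-t\lambda)^{-1}\int Kf\,d\mu$. We use the identity
$$f=Sf+(t/D)Lf.$$
Let $a_0$ and $a_1$ be the maxima of $\|f^*\|$ and $\|G_f\|$ on the unit sphere of $V_\Lambda$. The operator $L$ maps $V_\Lambda$ into itself with norm at most $\Lambda$. So Lemma 4.1 gives
$$a_0\le C+Ct\Lambda a_0,\qquad a_1\le C\Lambda^{1/2}+Ct\Lambda(a_1+a_0/h).$$
For small $c_0$, it follows that $a_0\lesssim1$ and $a_1\lesssim\Lambda^{1/2}$. For a unit vector $f\in V_\Lambda$ we then have $\|H_{(t/D)Lf}\|\lesssim\Lambda(ha_1+a_0)\lesssim\Lambda$. It remains to bound $H_{Sf}$.

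Let $Z$ range over the tangential projections of the $d$ constant coordinate fields. Since $\nabla u=\sum_Z(Zu)Z$, we have $H_u\lesssim G_u+\sum_ZG_{Zu}$. For smooth $F(x,x')$, the divergence theorem gives
$$Z\int KF\,d\mu(x')=\int K\,(Z_x+Z_{x'}+b)F\,d\mu(x'), \tag{A.2}$$
where
$$b(x,x')=\mathrm{div}Z(x')-\frac{(x-x')\cdot(Z(x)-Z(x'))}{2t}.$$
Note that $h^j|\nabla_x^jb|\lesssim1+|x-x'|^2/t$ and $|b(x,x')-b(x',x)|\lesssim|x-x'|$.

Taking $F=(f(x)-f(x'))/t$ in (A.2) gives
$$ZLf=LZf+\frac1t\int Kb\,(f(x)-f(x'))\,d\mu(x').$$
Pair this with $Zf$, symmetrize the last term in $x$ and $x'$, and use Claim A.1. The result is
$$E(Zf)\lesssim\|Zf\|\,\|ZLf\|+\big(E(Zf)^{1/2}+\|Zf\|\big)E(f)^{1/2}\lesssim\Lambda^2+\Lambda^{1/2}E(Zf)^{1/2}.$$
Thus $E(Zf)\lesssim\Lambda^2$.

Next take $F=f(x')-Sf(x)$, for which the left side of (A.2) vanishes. This gives $ZSf=SZf+Tf$, where
$$Tf(x)=\iint s(x,x')\,b(x,x')\,s(x,x'')\,\big(f(x')-f(x'')\big)\,d\mu(x')\,d\mu(x'').$$
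As in the proof of Lemma 4.1, $h^j|\nabla^jTf(x)|\lesssim\int\kappa(x,\cdot)\,o_f\,d\mu$, and so $\|G_{Tf}\|\lesssim E(f)^{1/2}$. Consequently,
$$\|G_{ZSf}\|\lesssim E(Zf)^{1/2}+E(f)^{1/2}\lesssim\Lambda,$$
which proves (a).

(b) Apply (A.2) with $F=(f(x)-f(x'))^2/t$. Then use (4.1) for $f$ and for $Zf$, noting that $(\nabla Zf)^*\lesssim G_f+H_f$.

(c) Write $x'=\exp_xv$ along a minimizing geodesic. Then $|f(x)-f(x')|^2\le|v|^2\int_0^1|\nabla f(\exp_xsv)|^2ds$, and the Jacobian of $\exp_x$ is bounded for $|v|\le\mathrm{diam}\,\mathsf M$. Integrate against $h^{-k}e^{-c|v|^2/t}$, and use the invariance of Liouville measure under the geodesic flow. This gives $E(f)\lesssim\|\nabla f\|^2$. The min-max principle and Weyl's law for $\mathsf M$ finish the proof. ∎

## B Proofs of Lemmas 4.4 and 4.5

**Proof of Lemma 4.4.** (a) The law $\nu'$ has a coupling with some $\rho\mu$ in which distances are at most $2\delta$ and $|\rho-1|\le3\delta$. Realize the sample as the second coordinates of independent pairs $(x_j,q_j)$ drawn from this coupling.

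The Voronoi cells of a maximal $\delta/2$-separated set partition $\mathsf M$ into $O(\delta^{-k})$ cells of diameter at most $\delta$ and volume $\gtrsim\delta^k$. By Chernoff's bound, outside an event of the stated probability, every cell $A$ contains $(1\pm\delta)\,n\int_A\rho\,d\mu$ of the points $x_j$. Couple $q_j$ with a uniform point of the cell containing $x_j$. The distances are at most $3\delta$, and the resulting density is within $5\delta$ of one. A further displacement by $\delta$ keeps the distances below $5\delta$.

(b) We use Bernstein's inequality in a separable Hilbert space [13]. If $\xi_1,\dots,\xi_n$ are independent and centered, with $\|\xi_j\|\le b$ and $\mathbb E\|\xi_j\|^2\le s^2$, then
$$\mathrm{Prob}\Big[\big\|\tfrac1n\textstyle\sum_j\xi_j\big\|\ge r\Big]\le2\exp\Big(-\dfrac{nr^2}{2s^2+2br}\Big).$$
Give the Sobolev space $\mathcal H=H^d(\mathbb R^d)$ the squared norm $h^{-d}\sum_{j\le d}h^{2j}\|\nabla^j\varphi\|_{L^2(\mathbb R^d)}^2$. By Sobolev embedding, point evaluations have norm $O(1)$ in the dual space.

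Take a smooth lattice partition of unity on $\mathbb R^d$, rescaled so that the supports have diameter $h/2$. Keep the $O(h^{-k})$ members $\psi_\alpha$ whose supports $B_\alpha$ meet $\mathrm{supp}\,\nu'$. These supports lie in $U$, and $\nu'(B_\alpha)\lesssim h^k$.

Apply Bernstein's inequality to the centered versions of the random functionals $\varphi\mapsto\mathbf 1_{B_\alpha}(q_j)\varphi(q_j)$, with $b\lesssim1$, $s^2\lesssim h^k$ and $r=\delta h^k$. Outside an event of probability $Ch^{-k}e^{-cnh^k\delta^2}$, for all $\alpha$ and all admissible $\varphi$ and $W$,
$$\Big|\int\psi_\alpha\varphi\,d(\omega-\nu')\Big|\le\delta h^k\|\psi_\alpha\varphi\|_{\mathcal H}\lesssim\delta h^k\sup_{B_\alpha}W.$$
Sum over $\alpha$, using that $W$ is slow. Since $h\ge\delta$, the failure probability is as stated. ∎

**Proof of Lemma 4.5.** As in [6], we combine isoperimetry with Hall's theorem. Let $n=|P|$, and let $S\subset P$ be nonempty. Let $A$ be the set of points of $\mathsf M$ within Euclidean distance $5\delta$ of $S$, and let $A'$ be its geodesic $r$-neighborhood. Let $T$ be the set of points of $Q$ within $5\delta$ of $A'$.

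Put $a=\mu(A)$ and $a'=\mu(A')$. The two couplings give
$$|S|/n\le a+5\delta\min\{a,1-a\},\qquad|T|/n\ge a'-5\delta\min\{a',1-a'\}.$$
Both minima are at most $\min\{a,1-a'\}+(a'-a)$. The $L^1$ Poincaré inequality, applied to $\min\{d_{\mathsf M}(\cdot,A)/r,1\}$, gives $\min\{a,1-a'\}\lesssim(a'-a)/r$. Therefore
$$(|T|-|S|)/n\ge(a'-a)(1-10\delta-C\delta/r)\ge0$$
when $r$ is a large constant multiple of $\delta$. Every point of $T$ is within $O(\delta)$ of $S$, so Hall's condition holds. ∎

## C Proof of Theorem 2.3

Fix $t$ and $\delta$. All limits are in probability as $n\to\infty$. Let $f$ be a unit eigenfunction for $\lambda=\lambda_2(L_\mu)\asymp1$. Lemmas 4.3, 4.4 and 4.6, used with an arbitrarily small number in place of $\delta$, show that $\lambda_2(\mathsf L_P^t)\to\lambda$. Also, $\lambda_2(\mathsf L_Q^t)$ is at most the energy of any nonconstant test function divided by its variance.

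(a) Let $\mathsf N=(1+s)\mathsf M$ with $s=c\delta$. For small $c$, the dilation shows that $\mathsf N$ is $\delta$-close to $\mathsf M$. Test with $f(y/(1+s))$. By the law of large numbers, the quotient tends to
$$\tfrac12\iint F_{f,f}(x,x')\,e^{-(2s+s^2)|x-x'|^2/4t}\,d\mu\,d\mu.$$
By (4.2) and Lemma 4.2(a), pairs with $|x-x'|<rh$ contribute $O(r^k)$ to $E_\mu(f)=\lambda$. For a small constant $r$, this is at most $\lambda/2$. On all other pairs, the exponential factor is at most $1-cs$. So the limit is at most $\lambda-c\delta$.

(b) The matrix $(K(q_j,q_l)/n)$ is positive semidefinite, and $t\mathsf L_Q^t$ is the diagonal matrix of its row sums minus this matrix. Thus $t\lambda_n(\mathsf L_Q^t)$ is at most the largest row sum. Testing with coordinate vectors shows that it is at least that sum minus $(4\pi t)^{-k/2}/n$. By the uniform law of large numbers,
$$t\lambda_n(\mathsf L_Q^t)\to\max_{y\in\mathsf N}\int K(y,\cdot)\,d\nu.$$

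Write $\mathsf M=\mathsf C^k$, and let $K_1$ be the kernel for $k=1$. The corresponding limit for $P$ is $D_0^k$, where $D_0=\int_{\mathsf C}K_1(x,\cdot)\asymp1$ does not depend on $x\in\mathsf C$.

Put $\ell=\delta/4$. Replace an arc of $\mathsf C$ of length $\ell$ by an arc of length $2\ell$ with the same ends, so as to obtain a smooth embedded curve $\mathsf C'$. The orientation-preserving constant speed map $\mathsf C\to\mathsf C'$ that fixes an end $y_0$ has Jacobian $1+\ell$ and moves points by at most $3\ell$. Hence $\mathsf N=\mathsf C'\times\mathsf C^{k-1}$ is $\delta$-close to $\mathsf M$. At a point $y\in\mathsf N$ with first component $y_0$,
$$\int K(y,\cdot)\,d\nu\ge\frac{D_0^{k-1}}{1+\ell}\Big(D_0+\frac{2\ell e^{-\ell^2/t}-\ell}{\sqrt{4\pi t}}\Big)\ge D_0^k+\frac{c\delta}{h}.$$
Dividing by $t$ proves (b).

(c) Put $q_j=p_j\pm\delta e_{2k+1}$, with independent fair signs. A weight is unchanged if the two signs agree, and is multiplied by $e^{-\delta^2/t}$ otherwise. The quotient of the test vector $(f(p_j))_j$ therefore tends to
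$$\tfrac12\big(1+e^{-\delta^2/t}\big)\lambda\le\lambda-c\delta^2/t.\qquad∎$$
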